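# The Population Paradox in Droop Proportional Ranked Candidate Voting, and the Cost of Avoiding It

Claude

*Autonomous unpublished manuscript*

**Abstract**
Divisor methods of apportionment avoid the Alabama, New State, and population paradoxes. Droop proportional ranked candidate methods that avoid the first two are now known. We show that none avoids the third, in which raising a candidate on some ballots passes that candidate's seat to a rival. As in apportionment theory, the two elections compared may have different numbers of seats. For candidate lists, avoiding the paradox is Arrow's condition of positive association.

We then determine how much proportionality remains possible. Consider paradox-free methods that accept partial ballots, are coherent on them, satisfy Woodall's plurality criterion, and elect every candidate with a Hare quota of first preferences. Among these, the best threshold above which a solid coalition supporting $L$ candidates is sure of $K$ of $N$ seats is exactly $L/(L+N-K+1)$ of the vote. The Droop threshold is $K/(N+1)$. Phragmén's ordered method attains the optimum for all $N$, $K$, and $L$ at once.

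If voters may also reorder third candidates, a population paradox is unavoidable for Droop proportional methods at a fixed number of seats exactly when that number is at least two. Whether Droop proportionality is compatible with Woodall's weaker candidate monotonicity is not settled here.

## Section I: Introduction

Hamilton's method for apportioning the United States House of Representatives has three famous flaws. A state can lose a seat because the House grows, which is the Alabama paradox. A seat can move between two states because a third state joins the union, which is the New State paradox. And a state can lose a seat to another state that is growing more slowly, which is the population paradox.

Balinski and Young (2001) built their theory on the third flaw. Their axiom of population monotonicity compares apportionments at possibly different house sizes. It forbids a seat to pass from one state to another when the first has gained relative to the second. They showed that no method satisfying it can respect both upper and lower quota. Lower quota alone is no obstacle: the Jefferson, or D'Hondt, method respects it and avoids all three paradoxes.

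For ranked ballots, the counterpart of lower quota is Droop proportionality for solid coalitions. It is therefore natural to look for a Droop proportional ranked candidate method with all the virtues of D'Hondt. Aziz et al. (2025) found Droop proportional methods that are house monotone, and so avoid the Alabama paradox. Hyman (2025) added coherence, which rules out the New State paradox.

This paper shows that the last step cannot be taken. Call a ranked candidate method *population monotone* if raising a candidate on some ballots never passes that candidate's seat to a rival, whether or not the number of seats changes. No Droop proportional method is population monotone. The conflict appears with three candidates and eleven fully ranked ballots. With enough candidates, it appears between any two house sizes.

The loss of proportionality is large. Suppose a population monotone method merely elects every candidate whose first preferences exceed the Droop quota. Then its one-seat winner among $m$ candidates can be ranked last by nearly $1-1/m$ of the voters, the same worst case as plurality voting.

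Our main result measures the loss for every number of seats. It concerns population monotone methods that accept partial ballots, are coherent, satisfy the plurality criterion, and elect every candidate with a Hare quota of first preferences. A solid coalition supporting $L$ candidates needs a vote share of

$$\frac{L}{L+N-K+1}$$

to be sure of $K$ of the $N$ seats. Under Phragmén's ordered method, any larger share is enough. For example, a coalition that runs as many candidates as there are seats needs half the vote to be sure of even one. Phragmén's method never transfers a vote away from an unelected candidate. Within this class, no scheme of exclusions and transfers gives a better guarantee against vote splitting.

Section II defines the criteria, and Section III reviews earlier work. Section IV describes Phragmén's ordered method. Section V constructs the ballot sets used in the proofs, and Section VI illustrates the argument. Section VII proves the impossibility and the optimal threshold. Section VIII treats a fixed number of seats, and Section IX summarizes.

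## Section II: Droop Proportionality and Population Monotonicity

A **ballot** strictly ranks one or more candidates. It **mentions** the candidates it ranks and prefers them to the rest. A **ballot set** has one ballot for each of $V$ voters, and its $m$ candidates are those mentioned on some ballot. A **method** selects $N$ winners for each ballot set and each $1\le N\le m$. Methods are deterministic unless stated otherwise. They may break ties in any way, and they need not treat voters or candidates symmetrically.

The **Droop quota** is $Q_N=V/(N+1)$. A **solid coalition** for a set of $L$ candidates is a collection of ballots whose first $L$ entries are those candidates, in any order. We use four proportionality criteria, each of which implies the next.

- **Droop proportionality** (Dummett 1984; Woodall 1994): if a solid coalition for $L$ candidates has more than $KQ_N$ ballots, where $K\le L$, then at least $K$ of those candidates win.
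- **Weak Droop proportionality** (Janson 2016): the same requirement, only for $K=L$.
- The **Droop quota rule**: a candidate with more than $Q_N$ first preferences wins.
- The **Hare quota rule**: a candidate with at least $V/N$ first preferences wins.

For $1\le K\le\min(N,L)$, the **threshold** $T(N,K,L)$ of a method is the supremum of the vote shares of solid coalitions for $L$ candidates that elect fewer than $K$ of them in an $N$-winners election. Droop proportional methods have $T(N,K,L)\le K/(N+1)$ for every $L$.

A method is **house monotone** if its $N$ winners are always among its $N+1$ winners. It then produces a **list**, whose first $N$ entries are the $N$ winners.

A house monotone method is **coherent** if, whenever two ballot sets with no candidate in common are counted together, each set's candidates appear in the same order as when that set is counted alone. Hyman requires this only when each ballot ranks all the candidates of its own set. We also apply it to partial ballots. Only Claim 5 assumes coherence.

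The **plurality criterion** (Woodall 1994), applied to any number of seats, says that if E has more first preferences than C has mentions, then C does not win unless E wins. On a list, E is ahead of C.

A ballot set $P'$ is obtained from $P$ by **raising** C if some voters, possibly none, move C upward or add C to their ballots, and nothing else changes. A **population paradox** occurs if, for such a pair, there are a candidate D and numbers of seats $N$ and $N'$ such that:

- C wins and D loses the $N$-winners election on $P$; and
- D wins and C loses the $N'$-winners election on $P'$.

A method with no population paradox is **population monotone**.

The following ballot set serves as a running example.

Example 1 ballot set: 27:A>B>C, 26:B>A>C, 23:C>A>B, 24:C>B>A.

Of the 100 ballots, 53 form a solid coalition for {A, B}. A Droop proportional one-winner election must therefore choose A or B.

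## Section III: Earlier Work on Monotone Proportional Methods

Woodall (1994, 1997) studied the requirement that raising a winner leaves that candidate a winner when the number of seats is fixed. This is now called *candidate monotonicity*, and it is the case $N=N'$ of population monotonicity. The Single Transferable Vote (STV) fails it. Aziz and Lee (2020) obtained restricted forms of it together with Droop proportionality. Aziz et al. (2025) record the compatibility of the unrestricted form as open.

For lists there is an older requirement, the *positive association* of Arrow (1951): if C is ahead of D, then C remains ahead of D after being raised. Smith (1973) showed that runoff systems fail monotonicity of this kind. Claim 1 shows that positive association is exactly population monotonicity. It matters in practice because people on a party list decline seats or leave office. If D overtakes C, then C can lose a seat to D once others withdraw, even if C's numerical position is unchanged.

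Droop proportional lists are produced by the bottom-up methods and the Solid Coalition Refinement rule of Aziz et al. (2025). Hyman (2025) proposed a top-down Phragmén method whose list begins with the Instant Runoff winner. Kwacz, Papasotiropoulos, and Skowron (2026) extended Solid Coalition Refinement to elections with feasibility constraints. Micha and Kizilkaya (2026) strengthened the guarantee of bottom-up lists to nearly solid coalitions.

Lederer (2026) characterized the Instant Runoff order using *minority protection*, which is the Droop quota rule for $m-1$ seats. That is the only case of the rule needed in Claim 3. For recent work on the apportionment impossibility across house sizes, see Varshney (2026).

The closest earlier work is Janson's. Janson (2016) showed that Phragmén's ordered method is house monotone and weakly Droop proportional, but not Droop proportional. He attributed the failure to its lack of exclusions. The method is also known to be candidate monotone (Janson 2016; Aziz et al. 2025). Janson (2018) defined thresholds of the kind used here and computed them for particular methods. Our lower bounds apply to every method satisfying the stated criteria.

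## Section IV: Phragmén's Ordered Method

We use the continuous description of the method given by Aziz et al. (2025). Starting at time zero, each ballot pays at unit rate to the highest unelected candidate that it mentions. A ballot is idle once all of its candidates are elected. A candidate is elected on having received one unit. The list orders candidates by time of election, with ties broken by one fixed order on candidate names.

Let $t(X)$ be the time at which X is elected. For a ballot $v$ that mentions X, let $h_v(X)$ be the latest election time among the candidates above X on $v$, or zero if there are none. Ballot $v$ starts paying X at time $h_v(X)$, provided X is still unelected. Write $z_+=\max(z,0)$. By time $\tau$, candidate X has received

$$\min\Big\{1,\ \sum_{v\text{ mentions }X}(\tau-h_v(X))_+\Big\}. \tag{1}$$

Thus $t(X)\le\tau$ exactly when the sum in (1) is at least 1.

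Let $H_v$ be the latest election time among all the candidates on $v$. Then $v$ has been idle for $(\tau-H_v)_+$ by time $\tau$. The amounts received by all candidates and the idle times of all ballots add up to $V\tau$.

## Section V: The Swing Ballot Sets

Take candidates $A_1,\dots,A_L$ and C, and positive integers $r$ and $w$. The ballot set $G$ has three kinds of ballots.

1. *Coalition ballots.* For each $j$, there are $r$ ballots that rank $A_j$ first and then the other A candidates. They do not mention C.
2. *Loyal ballots.* There are $r$ ballots ranking $C>A_1>\dots>A_L$.
3. *Swing ballots.* For each $j$, there are $w$ ballots that rank C first, $A_j$ second, and then the other A candidates.

In the *fully ranked version* of $G$, candidate C is appended to each coalition ballot. In either version, the $Lr$ coalition ballots are solid for the A candidates. The number of ballots is

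$$V_0=(L+1)r+Lw=(L+1)(r+w)-w. \tag{2}$$

For each $i$, form $G_i$ from $G$ by exchanging the first two entries of every swing ballot except the $w$ that have $A_i$ second. We will use three facts.

- **(F1)** $G$ is obtained from each $G_i$ by raising C.
- **(F2)** In $G_i$, every candidate other than $A_i$ has $r+w$ first preferences. By (2), this exceeds $V_0/(L+1)$.
- **(F3)** In the version of $G$ with partial ballots, C has $r+Lw$ mentions.

The idea is that C can lend its surplus so as to put every A candidate but one over the quota. Any one of them can be the one left out. This places C ahead of each A candidate in a different election. Population monotonicity carries all of these comparisons back to $G$.

## Section VI: An Example

Table 1 shows two ways of lowering C in Example 1. In set 1a, eight C>B>A ballots become B>C>A. In set 1b, seven C>A>B ballots become A>C>B. The Droop quota for two winners is 33 1/3.

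Table 1: First preferences and required outcomes

| Ballot set | A | B | C | Droop proportionality requires |
|---|---|---|---|---|
| 1a | 27 | 34 | 39 | B and C are the two winners |
| 1b | 34 | 26 | 40 | A and C are the two winners |
| Example 1 | 27 | 26 | 47 | A or B is the one winner |

If A wins the single seat in Example 1, then raising C from set 1a has passed C's seat to A. If B wins it, then raising C from set 1b has passed C's seat to B. Phragmén's ordered method avoids the paradox by giving Example 1 the list C>A>B, which is not Droop proportional.

The paradox also occurs in the running example of Hyman (2025):

60:A>D>C>B, 51:B>C>D>A, 45:C>A>D>B, 44:D>C>A>B.

The Instant Runoff winner is C. Now let eight voters in the first group exchange A and D. Then A, B, and D each have more than 50 first preferences, so every Droop proportional list ends in C. Under any Droop proportional list method headed by the Instant Runoff winner, raising A again moves C from last place to first, past A.

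## Section VII: The Population Paradox and the Optimal Threshold

**Claim 1: Population monotonicity for lists.** A method is population monotone if and only if it is house monotone and raising a candidate never lets another candidate overtake it on the list.

**Proof:** Suppose the method is population monotone. If some C won with $N$ seats and lost with $N+1$, then some D would lose with $N$ seats and win with $N+1$. This would be a paradox with $P'=P$. So the method produces a list.

Suppose C is ahead of D on $P$ but behind D after being raised. Let $N$ be C's position before the change, and let $N'$ be D's position after it. These two elections form a paradox.

Conversely, in any paradox for a list method, C is ahead of D before being raised and behind D afterward. ∎

**Claim 2: Every Droop proportional method has a population paradox.** Let $1\le N<N'<m$. Suppose a method for fully ranked ballots on $m$ candidates is Droop proportional for $N$ winners and obeys the Droop quota rule for $N'$ winners. Then it has a population paradox between these two house sizes.

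**Proof:** Take the fully ranked version of $G$ with $L=N'$, $w=1$, and $r=NL+1$. Put any further candidates at the bottom of every ballot. By (F2), the $N'$ winners on $G_i$ are C and the A candidates other than $A_i$.

In $G$, the coalition ballots exceed $N$ Droop quotas for $N$ winners, because

$$(N+1)Lr-NV_0=r(L-N)-NL>0.$$

All $N$ winners on $G$ are therefore A candidates. Let $A_i$ be one of them. On $G_i$ with $N'$ seats, C wins and $A_i$ loses. On $G$ with $N$ seats, $A_i$ wins and C loses. By (F1), this is a population paradox. ∎

For $N=1$, $N'=2$, and $m=3$, the proof uses eleven ballots.

**Claim 3: The first seat can go to almost everyone's last choice.** Suppose a method is population monotone and obeys the Droop quota rule. For every $m\ge3$ and $\varepsilon>0$, there is a fully ranked ballot set on $m$ candidates whose one-seat winner is ranked last on more than a share $1-1/m-\varepsilon$ of the ballots.

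**Proof:** Take the fully ranked version of $G$ with $L=m-1$ and $w=1$. By (F2) and the quota rule for $m-1$ seats, $A_i$ is last on the list for $G_i$. By (F1) and Claim 1, C is ahead of $A_i$ on the list for $G$. This holds for every $i$, so C is first. Yet C is ranked last on $Lr$ ballots, and $Lr/V_0$ tends to $1-1/m$ as $r$ grows. ∎

Drawing lots does not help. Suppose a method chooses a list at random and every possible list obeys the Droop quota rule. Suppose also that raising C never reduces the probability that C is ahead of any given rival. The same proof puts C first with probability one.

The next two claims extend the failure to any number of seats. Both concern methods that accept partial ballots, and both use the version of $G$ with partial ballots.

**Claim 4: A lower bound without coherence.** Suppose a method is population monotone, is weakly Droop proportional, and satisfies the plurality criterion. Then for all $1\le K\le\min(N,L)$,

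$$T(N,K,L)\ \ge\ \frac{L}{L+N-K+2}.$$

**Proof:** Put $M=N-K$. It is enough to place $M+1$ candidates ahead of all the A candidates. At most $K-1$ of the A candidates are then in the first $N$ positions. Take $w=1$.

If $M=0$, the argument of Claim 3 puts C first on $G$. The coalition's share tends to $L/(L+1)$, which exceeds the stated bound.

If $M\ge1$, choose $r$ so that $M$ divides $r+1$. Add a party of new candidates $E_0,E_1,\dots,E_M$, supported by $(M+1)(r+1)$ new ballots that each rank exactly these candidates. Divide the first preferences of these ballots equally among $E_1,\dots,E_M$. There are now $m=L+M+2$ candidates and $m(r+1)-1$ ballots. The Droop quota for $m-1$ winners is therefore less than $r+1$.

Count $G_i$ together with the party's ballots, with $m-1$ seats. Weak Droop proportionality elects the whole party. By (F2), it also elects C and every A candidate except $A_i$. So $A_i$ is last on the list. By (F1) and Claim 1, C is ahead of every A candidate when $G$ is counted with the party's ballots.

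Each of $E_1,\dots,E_M$ has $r+1+(r+1)/M$ first preferences. For large $r$ this exceeds $r+L$, which by (F3) is the number of mentions of C. The plurality criterion puts these $M$ candidates ahead of C. Thus $M+1$ candidates are ahead of all the A candidates. The coalition's share is $Lr/(m(r+1)-1)$, which tends to $L/(L+M+2)$. ∎

In particular, under these criteria a solid coalition with 99 percent of the vote can win no seat, for any given $N$, if it supports enough candidates. With coherence, we obtain the exact threshold from a weaker proportionality assumption.

**Claim 5: The lower bound with coherence.** Suppose a method is population monotone and coherent, satisfies the plurality criterion, and obeys the Hare quota rule. Then for all $1\le K\le\min(N,L)$,

$$T(N,K,L)\ \ge\ \frac{L}{L+N-K+1}.$$

**Proof:** Fix $r$, and put $w=L+2$ and $q=r+w-1$. By (2),

$$V_0=(L+1)q-1.$$

In $G_i$, every candidate other than $A_i$ has $q+1$ first preferences.

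Introduce a candidate F with $q$ ballots that mention only F. Take $L(q-1)+1$ copies of the construction in Section V, with disjoint sets of candidates and voters. Call a copy *bad for $i$* if its $A_i$ is ahead of F when its $G_i$ is counted with F's ballots.

For each $i$, at most $q-1$ copies are bad. Otherwise, count the sets $G_i$ of $q$ bad copies together with F's ballots. By coherence, the $A_i$ of each copy is ahead of F. By the plurality criterion, every other candidate of each copy is also ahead of F. So F is last, and loses the election with $(L+1)q$ seats. But there are $qV_0+q=(L+1)q^2$ ballots, so the Hare quota is exactly $q$. This contradicts the Hare quota rule.

At most $L(q-1)$ copies are therefore bad for some $i$. Choose a copy that is bad for no $i$, and use it from now on. When its $G_i$ is counted with F's ballots, C is ahead of F by the plurality criterion, and F is ahead of $A_i$. By coherence, C is ahead of $A_i$ on $G_i$ alone. By (F1) and Claim 1, C is ahead of every A candidate on $G$.

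Finally, add to $G$ a further $M=N-K$ candidates, each with $r+Lw+1$ ballots that mention only that candidate. By coherence, C remains ahead of all the A candidates. By (F3) and the plurality criterion, the $M$ new candidates are ahead of C. At most $K-1$ of the A candidates are therefore among the $N$ winners. The coalition's share is

$$\frac{Lr}{(L+1)r+Lw+M(r+Lw+1)},$$

which tends to $L/(L+M+1)$ as $r$ grows. ∎

It remains to show that this bound is attained. The next claim strengthens the known candidate monotonicity of Phragmén's ordered method.

**Claim 6: Phragmén's ordered method is population monotone.**

**Proof:** Let $P'$ be obtained from $P$ by raising C. Primes denote quantities computed on $P'$. For $X\ne C$, the same ballots mention X in both sets. Every candidate above X on a ballot in $P$ is also above X on that ballot in $P'$.

*Step 1: if $X\ne C$ and $t'(X)\le t'(C)$, then $t(X)\le t'(X)$.* Suppose not, and choose a counterexample X with the smallest value of $\tau=t'(X)$. Consider a ballot $v$ that mentions X and has $h'_v(X)<\tau$. Each Y above X on $v$ in $P$ satisfies $t'(Y)<\tau\le t'(C)$. So $Y\ne C$, and $t(Y)\le t'(Y)$ by the choice of X. Hence $h_v(X)\le h'_v(X)$.

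Every positive term of the sum in (1) for $P'$ is therefore matched by a term at least as large for $P$. The sum for $P'$ reaches 1 at time $\tau$, so $t(X)\le\tau$. This is a contradiction.

*Step 2: $t'(C)\le t(C)$.* Suppose instead that $\tau=t(C)<t'(C)$. By Step 1, every Y with $t'(Y)<\tau$ has $t(Y)\le t'(Y)$. The same comparison of terms in (1) shows that, by time $\tau$, each $X\ne C$ has received no more in $P'$ than in $P$.

Every candidate mentioned on a ballot in $P$ is also mentioned on it in $P'$. So if $H'_v<\tau$, then $H_v\le H'_v$. No ballot has therefore been idle longer in $P'$ than in $P$.

Amounts received and idle times add up to $V\tau$ in both counts. It follows that C has received at least as much by time $\tau$ in $P'$ as in $P$, namely one unit. This contradicts $\tau<t'(C)$.

*Step 3.* Suppose D is ahead of C on the list for $P'$. Steps 1 and 2 give

$$t(D)\le t'(D)\le t'(C)\le t(C).$$

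If $t(D)<t(C)$, then D was already ahead of C on $P$. Otherwise all four times are equal, and the fixed tie-breaking order puts D ahead in both lists. No candidate overtakes C, so Claim 1 applies. ∎

**Claim 7: Phragmén's ordered method is optimal.** The method is coherent, is weakly Droop proportional, and satisfies the plurality criterion. For all $1\le K\le\min(N,L)$, its threshold is

$$T(N,K,L)=\frac{L}{L+N-K+1}.$$

This is the smallest threshold of any method satisfying the criteria of Claim 5.

**Proof:** Ballot sets with no candidate in common do not affect each other's election times. The tie-breaking order is fixed, so the method is coherent. If E has $e$ first preferences and C has $c<e$ mentions, then $t(E)\le1/e<1/c\le t(C)$. This gives the plurality criterion.

For the threshold, we use the counting argument behind the method's known weak Droop proportionality. Suppose a solid coalition of $s$ ballots elects fewer than $K$ of its $L$ candidates. Let $\tau$ be the election time of the $N$th winner.

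One of the coalition's candidates is not elected before time $\tau$. Until then, the coalition pays only its own candidates, so $s\tau\le L$. At least $N-K+1$ other candidates have been paid in full by the remaining ballots, so $(V-s)\tau\ge N-K+1$. Together these give

$$\frac{s}{V}\le\frac{L}{L+N-K+1}.$$

For $K=L$, this is weak Droop proportionality, which implies the Hare quota rule. By Claim 6, the method now satisfies every assumption of Claim 5. That claim supplies the matching lower bound. ∎

## Section VIII: A Fixed Number of Seats

Claim 2 changes the number of seats and holds the order of the other candidates fixed. In the apportionment paradox, the populations of third states may change as well. If we allow the corresponding freedom here, the number of seats can be held fixed. Ballots in this section are fully ranked.

Compare two ballot sets from the same voters. A candidate **gains ground** if the set of candidates below it grows on at least one ballot and loses no member on any ballot. It **loses ground** if the reverse change makes it gain ground. A **fixed-house population paradox** occurs if, with the same number of seats, a candidate who gains ground loses a seat while a candidate who loses ground gains one.

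**Claim 8: Two or more seats.** For every $N\ge2$, every Droop proportional method for $N$ winners has a fixed-house population paradox with $N+4$ candidates and $4N+5$ ballots.

**Proof:** The candidates are $X_0,X_1,X_2$, $Y_0,Y_1,Y_2$, and $N-2$ others, called the Z candidates. Subscripts are taken modulo 3. Write $x_i$ for the order $X_i>X_{i+1}>X_{i+2}$, and define $y_i$ likewise. Let $z$ be a fixed order of the Z candidates, empty if $N=2$.

The ballot set $P$ has, for each $i$, two ballots $x_i>y_i>z$ and two ballots $y_i>x_i>z$. It also has $4N-7$ ballots $z>x_0>y_0$.

The quota is $Q_N=4+1/(N+1)$. So $Q_N<5$ and $(N-2)Q_N<4N-7$. In every ballot set below, all the Z candidates must win. At least five ballots will be solid for the X candidates, and at least five for the Y candidates. Hence exactly one X candidate and one Y candidate win. Let these be $X_a$ and $Y_b$ on $P$, and suppose there is no paradox.

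Form $P^X$ from $P$ by two changes:

- Replace one ballot $y_{a-1}>x_{a-1}>z$ by $x_{a-1}>y_{a-1}>z$.
- On two ballots $x_{a+1}>y_{a+1}>z$, which begin $X_{a+1}>X_{a-1}>X_a$, exchange the first two entries.

Now $X_{a-1}$ has at least five first preferences, so it wins and $X_a$ loses. From $P$ to $P^X$, candidate $X_a$ gains ground and every Y candidate loses ground. No Y candidate can therefore gain a seat. So $Y_b$ still wins on $P^X$.

Form $P^Y$ from $P$ in the same way, with the roles of X and Y exchanged and $b$ in place of $a$. Then $Y_b$ gains ground and every X candidate loses ground. By the same reasoning, $Y_b$ loses and $X_a$ wins on $P^Y$.

Going from $P^Y$ to $P$ and then to $P^X$, candidate $X_a$ gains ground at both steps and $Y_b$ loses ground at both. Yet from $P^Y$ to $P^X$, candidate $X_a$ loses a seat and $Y_b$ gains one. This is a paradox. ∎

**Claim 9: One seat.** There is a Droop proportional one-winner method with no fixed-house population paradox.

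**Proof:** Use the successive procedure of parliamentary voting (see Rasch 2000). Fix an order of the candidates. Call a candidate *eligible* if more than half of the ballots rank it above all later candidates. The last candidate is always eligible. Elect the earliest eligible candidate.

Suppose a majority is solid for a set $S$. The latest member of $S$ is eligible. No earlier candidate outside $S$ is eligible, because a majority ranks it below that member. So the winner belongs to $S$.

Now suppose the seat passes from C to D while C gains ground and D loses ground. Then C is eligible after the change, and D was eligible before it. Each would have to be earlier than the other, which is impossible. ∎

## Section IX: Summary

With party ballots, D'Hondt combines lower quota with freedom from all three apportionment paradoxes. With ranked ballots, Droop proportionality is incompatible with population monotonicity across house sizes.

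Among coherent, population monotone methods for partial ballots that satisfy the plurality criterion and the Hare quota rule, Phragmén's ordered method gives solid coalitions the best possible guarantee. That guarantee equals Droop's when a coalition supports exactly as many candidates as it seeks to elect. It weakens with each additional candidate. Table 2 compares the alternatives.

Two questions are left open. One is whether Droop proportionality is compatible with candidate monotonicity alone. The other is whether the plurality criterion can be removed from Claims 4 and 5.

Table 2: Properties of Ranked Candidate Voting Methods

| | **House monotonicity** | **Population monotonicity** | **Threshold $T(N,K,L)$** |
|---|---|---|---|
| **STV** | No | No | at most $K/(N+1)$ |
| **Any Droop proportional list method** | Yes | No | at most $K/(N+1)$ |
| **Any method as in Claim 4** | Yes | Yes | at least $L/(L+N-K+2)$ |
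| **Any method as in Claim 5** | Yes | Yes | at least $L/(L+N-K+1)$ |
| **Phragmén's ordered method** | Yes | Yes | exactly $L/(L+N-K+1)$ |
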